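# The Optimal Smoothed Likelihood of Doctrinal Paradox under Randomized Independent Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding logically connected propositions one at a time can produce an inconsistent outcome. Liu and Xia [14] determined the smoothed likelihood of this *doctrinal paradox* for a fixed quota rule. We ask how small it can be made by *any* lottery over proposition-wise rules, on any finite binary agenda. A rule fails if its outcome is inconsistent, or if it rejects a judgement that all agents share before noise is added. The designer knows the noise model, and the adversary does not see the lottery's draw.

For every closed, strictly positive and informative noise model, the optimal failure likelihood vanishes if and only if some quota rule never fails on *expected* profiles. Otherwise it is bounded away from zero for every number $n$ of agents.

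When the error rate on each proposition depends only on the true judgement on that proposition, we find the optimal rate for every agenda. It is $\exp(-\Theta(n))$, $\Theta((\log n/n)^{1/(2D)})$ for a combinatorial depth $D\ge1$, $\Theta(1/\log n)$, or $\Theta(1)$. For a conjunction of $p\ge2$ premises under such noise, it is $(1+o(1))\ln p/\ln n$. We also obtain a smoothed Arrow theorem for neutral noise models.

## 1 Introduction

A jury of $n$ agents votes on two premises $\omega_1,\omega_2$ and on the verdict $\omega_3\leftrightarrow\omega_1\wedge\omega_2$. Every vote respects the logic, but separate decisions on the three propositions need not. Noise in the votes does not remove this problem.

**Example 1 (Doctrinal paradox with noise).** Each agent reports her ground truth with probability $0.9$, and otherwise casts a uniformly random consistent vote. Let the ground truths be split equally among $(1,0,0)$, $(0,1,0)$ and $(1,1,1)$. About $65\%$ of the votes support each premise and about $32.5\%$ support the verdict. Majority is therefore inconsistent with probability tending to $1$.

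Liu and Xia [14] classified this likelihood for each quota rule, on agendas with several premises and one conclusion. They asked for a treatment of general agendas and for smoothed impossibility theorems. They also hoped that the analysis would guide the choice of a rule. All three aims lead to one question.

> ***How unlikely can the best proposition-wise rule make the doctrinal paradox?***

**Our Model.** We use the smoothed social choice framework [21]. An adversary assigns ground truth judgements to the agents, and each is perturbed independently. A rule is *independent* if it decides each proposition from the votes on that proposition. We allow lotteries over such rules, with no assumption of anonymity, monotonicity or small influences.

Constant rules and dictatorships are never inconsistent, so another requirement is needed. We use unanimity with respect to the ground truth: if all agents truly accept a judgement, the rule should accept it too. Let $\mathrm{OPT}(n)$ be the least $\delta$ for which a randomized independent rule keeps both the smoothed likelihood of paradox and that of violating unanimity at most $\delta$.

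**Our Contributions.** The first theorem decides when the paradox can be escaped.

**Theorem 1 (Possibility and Impossibility, Informal).** *For any agenda and any closed, strictly positive, informative noise model, $\mathrm{OPT}(n)\to0$ if and only if some quota rule is unanimous and consistent on all expected profiles. In that case a lottery over quota rules suffices, and $\mathrm{OPT}(n)=O(1/\log n)$ if the noise model is finite. Otherwise $\mathrm{OPT}(n)=\Theta(1)$.*

The second gives matching upper and lower bounds for *proposition-wise* noise, such as that of Example 1.

**Theorem 2 (Optimal Rates, Informal).** *If the noise is also proposition-wise, then $\mathrm{OPT}(n)$ is $\exp(-\Theta(n))$, $\Theta((\log n/n)^{1/(2D)})$, $\Theta(1/\log n)$ or $\Theta(1)$. The case and the integer $D$ depend only on the entailment graph of the agenda.*

Every $D\ge1$ occurs. For conjunctions, Theorem 3 also finds the leading constant. In Example 1 the optimum is $(1+o(1))/\log_2n$, and it is attained by drawing a single random threshold.

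**Proof techniques.** The main step is geometric. Suppose that arbitrary functions of the marginals round every expected profile consistently. We show that convexity lets us replace them by thresholds. A regularity argument extracts such functions from any successful sequence of rules. The rates come from short lists of i.i.d. distributions on which no deterministic rule can always succeed.

**Related Work and Discussions.** List [13] and Liu and Xia [14] analyze fixed rules. Quantitative impossibility theorems cover arbitrary independent rules [12, 16, 18, 7, 2], and Alekseev and Filmus [1] cover every binary agenda. These theorems describe the nearly consistent rules under a single distribution, whereas our rule must succeed under all of the adversary's choices. Step 1 of our proof adapts the regularity and random-restriction method of [1, 2] to several distributions at once. Flanigan, Halpern and Psomas [8] ask about a smoothed Arrow theorem with a local non-dictatorship axiom. Our version uses ground truth unanimity instead.

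Conditional entailment and blocked agendas come from the worst-case theory [19, 6], and the consistency of quota rules is studied in [4, 19]. Blockedness also characterizes when probabilities cannot be rounded proposition-wise to consistent beliefs [5, 20]. Those results concern the whole probability simplex. Lemma 7 treats the convex sets produced by general noise, where the agenda alone no longer determines the answer.

Drawing a threshold on a geometric scale is Zwick's idea for almost satisfiable Horn formulas [22]. Its logarithmic loss was shown optimal, under the Unique Games Conjecture, in [9]. Nested polynomial scales appear in [3]. Our upper bounds borrow these ideas. Our lower bounds are unconditional and apply to all independent rules.

## 2 Preliminaries

**Agendas.** An *agenda* is the set $X\subseteq\{0,1\}^m$ of consistent judgements on propositions $\omega_1,\dots,\omega_m$. Throughout, no proposition is constant on $X$, and no two are equal or complementary on $X$. Such redundant propositions can be deleted. A *literal* is $\omega_i$ or $\neg\omega_i$. We write $X|_K$ for the projection of $X$ to $K\subseteq[m]$. For a distribution $\mu$ on $X$, let $\mu(\ell)$ be the probability of literal $\ell$, and let $\mu_i=\mu(\omega_i)$.

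**Noise Models.** A *noise model* gives each ground truth $x\in X$ a nonempty set $\Pi_x$ of distributions on $X$. Let $\Pi=\bigcup_x\Pi_x$, let $\Pi_\ell$ be the union over those $x$ that satisfy $\ell$, and let $\mathrm{CH}$ denote the convex hull. We always assume that the model is:

- *closed*: each $\Pi_x$ is closed;
- *strictly positive*: for some $\kappa>0$, every $\pi\in\Pi$ gives every vote in $X$ probability at least $\kappa$;
- *informative*: for every $i$,
$$a_i\triangleq\max_{\pi\in\Pi_{\neg\omega_i}}\pi_i\;<\;b_i\triangleq\min_{\pi\in\Pi_{\omega_i}}\pi_i .$$

The model is *proposition-wise* if $\pi_i=b_i$ on all of $\Pi_{\omega_i}$ and $\pi_i=a_i$ on all of $\Pi_{\neg\omega_i}$, for every $i$. An agent's errors on different propositions may still be correlated. Hidden constants depend on $X$ and on the noise model.

**Rules.** A *deterministic independent rule* is a tuple $r=(f_1,\dots,f_m)$, where $f_i:\{0,1\}^n\to\{0,1\}$ is applied to the votes on $\omega_i$. A *randomized independent rule* $R$ is a lottery over these, drawn independently of the profile $P\in X^n$. It may depend on $n$ and on the noise model.

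A *quota rule* applies a nondecreasing function $g_i$ to the fraction of votes for $\omega_i$. Thus $g_i$ has a threshold $q_i$ and a tie-breaking value $d_i=g_i(q_i)$. For $y\in\mathbb R^m$ we write $g(y)=(g_i(y_i))_i$.

**Definition 1 (Optimal failure likelihood).** Let
$$\widetilde{\mathrm{DP}}_R=\sup_{\vec\pi\in\Pi^n}\Pr_{P\sim\vec\pi,\,R}\big(R(P)\notin X\big),\qquad
\widetilde{\mathrm{UN}}_R=\max_\ell\sup_{\vec\pi\in(\Pi_\ell)^n}\Pr_{P\sim\vec\pi,\,R}\big(R(P)\text{ rejects }\ell\big).$$
Put $\mathrm{Fail}(R)=\max\{\widetilde{\mathrm{DP}}_R,\widetilde{\mathrm{UN}}_R\}$. Let $\mathrm{OPT}(n)$ be the infimum of $\mathrm{Fail}(R)$ over all randomized independent rules for $n$ agents.

A dictatorship has $\widetilde{\mathrm{UN}}_R\ge\kappa$, so no separate non-dictatorship axiom is needed.

## 3 Characterization of the Optimal Smoothed Likelihood

**Intuition.** The observed vote frequencies lie close to a point of the compact convex set
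$$C\triangleq\{(\mu_1,\dots,\mu_m):\mu\in\mathrm{CH}(\Pi)\}.$$
A quota rule may be consistent on $C$ only because of the way it breaks ties. Sampling noise destroys ties, so such a rule can fail badly. The remedy is to move the thresholds by a random amount in favor of the tie winners. The adversary then cannot aim at the thresholds.

**Definition 2 (Condition Q).** *Condition Q* holds if some quota rule $g$ satisfies $g_i(a_i)=0$ and $g_i(b_i)=1$ for all $i$, and $g(C)\subseteq X$.

**Theorem 1 (Smoothed Possibility and Impossibility).** *Fix any agenda and any closed, strictly positive, informative noise model.*

1. *If Condition Q holds, there are lotteries $R_n$ over quota rules with $\mathrm{Fail}(R_n)\to0$. If $C$ is a polytope, in particular if $\Pi$ is finite, one can take $\mathrm{Fail}(R_n)=O(1/\log n)$.*
2. *Otherwise, there is $c>0$ such that $\mathrm{OPT}(n)\ge c$ for all $n$.*

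To state the rates we need a measure of logical dependence. A *minimal inconsistent set* (MIS) is a set of literals on distinct propositions that no $x\in X$ satisfies, and that is minimal with this property.

**Definition 3 (Entailment graph and depth).** The *entailment graph* has an edge $\ell\to k$ whenever some MIS contains the two distinct literals $\ell$ and $\neg k$. Write $\ell\sim k$ if $\ell$ and $k$ lie in the same strongly connected component. The agenda is *blocked* if $\ell\sim\neg\ell$ for some $\ell$.

An edge $\ell\to k$ is a *guard edge* if some MIS contains three distinct literals $\ell,k',\neg k$ with $k'\sim k$. The *depth* $D\in\{0,1,\dots,\infty\}$ is the supremum of the number of guard edges on a walk, counted with multiplicity.

In words, a guard is a side condition of an entailment that lies on a cycle. The depth measures how deeply such side conditions are nested.

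**Theorem 2 (Optimal Rates).** *Fix any agenda and any closed, strictly positive, informative, proposition-wise noise model. Then*
$$\mathrm{OPT}(n)=\begin{cases}\Theta(1)&\text{if the agenda is blocked,}\\ \exp(-\Theta(n))&\text{otherwise, if }D=0,\\ \Theta\big((\log n/n)^{1/(2D)}\big)&\text{otherwise, if }1\le D<\infty,\\ \Theta(1/\log n)&\text{otherwise.}\end{cases}$$
*Lotteries over quota rules attain these rates.*

**Theorem 3 (The Conjunctive Paradox).** *Let the agenda consist of $p\ge2$ logically independent premises and their conjunction, with noise as in Theorem 2. Then*
$$\mathrm{OPT}(n)=(1+o(1))\frac{\ln p}{\ln n}.$$

### 3.1 Applications

The first corollary treats the agendas of [14].

**Corollary 4 (Premises and a conclusion).** *Let the conclusion be a function $F$ that depends on all of $p\ge2$ logically independent premises, with noise as in Theorem 2. If $F$ is a conjunction or a disjunction of literals, then $\mathrm{OPT}(n)=(1+o(1))\ln p/\ln n$. Otherwise $\mathrm{OPT}(n)=\Theta(1)$.*

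**Example 2 (Independent errors on the premises).** Suppose that agents misjudge each premise independently with probability $\eta\in(0,1/2)$, and infer the conjunction from their answers. This noise is not proposition-wise. Take $q_i=b_i$ and $d_i=1$. On $C$, this rule accepts a proposition exactly when all ground truths do, which is consistent. Theorem 1 gives $\mathrm{OPT}(n)=O(1/\log n)$.

**Example 3 (Every depth occurs).** Take propositions $u_0$ and $u_j,v_j$ for $1\le j\le D$, subject to $u_{j-1}\to(u_j\leftrightarrow v_j)$. Call $j$ the level of $u_j,v_j$ and their negations.

The constraints are definite Horn clauses. Each MIS therefore consists of the negation of one of $u_j,v_j$, the other of the two, and positive literals of lower levels. No edge leads from a negative literal to a positive one, so the agenda is unblocked.

Edges between positive literals never lower the level. Every guard edge starts at a positive literal and raises the level. The walk $u_0\to u_1\to\dots\to u_D$ consists of guard edges. So the depth is $D$.

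In preference aggregation, $X$ is the set of linear orders, with one proposition for each pair of alternatives. A noise model is *neutral* if it is invariant under relabeling the alternatives.

**Corollary 5 (Smoothed Arrow Theorem).** *Take at least three alternatives and a closed, strictly positive, informative, neutral noise model. Then $\mathrm{OPT}(n)\to0$ if*
$$\pi(A\succ B)+\pi(B\succ E)+\pi(E\succ A)=3/2$$
*for all $\pi\in\Pi$ and all distinct alternatives $A,B,E$. Otherwise $\mathrm{OPT}(n)=\Theta(1)$.*

**Example 4 (Both cases occur).** Take three alternatives and the ground truth $ABE$. Under Mallows noise with dispersion $\xi\in(0,1)$, the sum is $1+(1+2\xi^2)/(1+2\xi+2\xi^2+\xi^3)>3/2$. So every randomized independent rule fails with constant probability.

Suppose instead that $ABE,BAE,AEB,BEA,EAB,EBA$ have probabilities $0.3,0.2,0.2,0.1,0.1,0.1$. The sum is then $3/2$, and $\mathrm{OPT}(n)=O(1/\log n)$.

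### 3.2 Proof Sketch of Theorems 1 and 2

Theorem 1 takes three steps. **Step 1** turns rules with vanishing failure into functions $g_i$, possibly not monotone, that are consistent on $C$. **Step 2** makes these functions monotone, which gives Condition Q. **Step 3** derives a successful lottery from Condition Q.

For Theorem 2, consider how much dissent a rule tolerates on each literal. Along a cycle of entailments the tolerances must agree, up to the tolerance of the guards. If the failure likelihood is $\delta$, a guard can tolerate only about a $\delta$ fraction of what the cycle tolerates. The outermost guard must tolerate sampling noise of order $\sqrt{\log n/n}$. Hence $\delta^D$ has at least this order.

Full proofs are in the appendices.

## 4 Conclusions and Future Work

Under our assumptions, lotteries over quota rules make failure vanish whenever any randomized independent rule can. For proposition-wise noise they also attain the optimal rate. The doctrinal paradox for conjunctions can then be escaped, but only at a logarithmic rate.

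For general noise we prove the dichotomy but not the exact rate. Other open directions are non-binary judgements, agendas that grow with $n$, and rules that must work without knowledge of the noise model.

## A Tools

**Tests.** A *test* is a distribution $\mu\in\mathrm{CH}(\Pi)$. For a deterministic rule $r$ and $P\sim\mu^n$, define
$$e_r(\mu)=\Pr(r(P)\notin X)+\sum_{i:\,\mu_i\ge b_i}\Pr(f_i=0)+\sum_{i:\,\mu_i\le a_i}\Pr(f_i=1).$$
For every randomized independent rule $R$,
$$\mathbb E_{r\sim R}\,e_r(\mu)\le(m+1)\,\mathrm{Fail}(R).\tag{1}$$
Indeed, $\mu^n$ is a mixture of the adversary's choices, which bounds the first term. If $\mu_i\ge b_i$, some member of $\mathrm{CH}(\Pi_{\omega_i})$ has the same $i$-th marginal. The law of $f_i$ depends only on that marginal, so the expected value of the corresponding term is at most $\widetilde{\mathrm{UN}}_R$. The case $\mu_i\le a_i$ is symmetric.

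**Two cited results.** Expand $f:\{0,1\}^n\to\{0,1\}$ in the orthonormal Fourier basis for i.i.d. bits of mean $s\in(0,1)$. Put $\mathrm{Inf}_j^{\le\Delta}(f)=\sum_{S\ni j,\,|S|\le\Delta}\hat f(S)^2$. Call $f$ *$(\Delta,\tau)$-regular at $s$* if all these influences are at most $\tau$.

*Regularity lemma* ([11]; see [1, Theorem 2.3]). For all $s,\Delta$ and $\tau>0$ there is $M$ such that every $f$ can be made $(\Delta,\tau)$-regular at $s$ by fixing at most $M$ coordinates.

*It Ain't Over Till It's Over* ([17]; see [1, Theorem 2.4]). For all $s,\lambda\in(0,1)$ and $\epsilon>0$ there are $\Delta,\tau,\gamma>0$ with the following property. Let $f$ be $(\Delta,\tau)$-regular at $s$, with mean at least $\epsilon$. Independently for each coordinate, leave it free with probability $\lambda$, and otherwise fix it to a random bit of mean $s$. With probability at least $1-\epsilon$, the restricted function has mean at least $\gamma$.

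## B Proof of Theorem 1

Call functions $g_i:\mathbb R\to\{0,1\}$ a *rounding* if $g_i=0$ on $(-\infty,a_i]$, $g_i=1$ on $[b_i,\infty)$, and $g(C)\subseteq X$. Condition Q says that a nondecreasing rounding exists. Steps 1 and 2 prove part 2 of the theorem, and Step 3 proves part 1.

### Step 1: From rules to a rounding

**Lemma 6.** *If $\inf_n\mathrm{OPT}(n)=0$, then a rounding exists.*

*Proof.* By compactness of a product of two-point spaces, it suffices to meet the consistency requirement on an arbitrary finite set $\mathcal T$ of tests.

Call $K\subseteq[m]$ a *parity set* if $X|_K$ is exactly the set of strings of one parity. Our assumptions on $X$ force $|K|\ge3$. For each parity set $K$, each $i\in K$ and each $\mu\in\mathcal T$ with $a_i<\mu_i<b_i$, add a test $\mu'$ with
$$\mu'_i=\mu_i,\qquad \mu'_j\ge b_j\ \text{ for some }j\in K\setminus\{i\}.$$
To obtain $\mu'$, mix two distributions whose ground truths satisfy $\omega_j$ and differ on $\omega_i$. Let $\mathcal T'$ be the enlarged set. By (1), there is a sequence of deterministic rules whose errors $e_r$ tend to $0$ on all of $\mathcal T'$.

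**Step 1.1: regularization.** We arrange that, for each $\mu\in\mathcal T'$, each $i$ and each fixed $\Delta$, the influences $\max_j\mathrm{Inf}_j^{\le\Delta}(f_i)$ at $\mu_i$ tend to $0$.

Fixing the votes of at most $M$ agents multiplies each error by at most $\kappa^{-M}$. It leaves each $\mathrm{Inf}_j^{\le\Delta}$ at most $\kappa^{-M}$ times the old $\mathrm{Inf}_j^{\le\Delta+M}$. This is because, by Parseval's identity, the latter bounds the average over all ways of fixing those bits.

Treat the pairs $(i,\mu_i)$ one at a time. For $t=1,2,\dots$, let $M_t$ be the regularity bound for $(t,1/t)$. Choose a rule so late in the sequence that its errors, and its influences of degree $t+M_t$ at the pairs already treated, are at most $\kappa^{M_t}/t$. Apply the regularity lemma to $f_i$, and extend the fixed bits to votes in $X$. The resulting sequence has the required property at the new pair and at all earlier ones, and its errors still tend to $0$.

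Pass to a subsequence on which the mean of $f_i$ at $\mu_i$ converges for every pair. Call $i$ *decided* at $\mu$ if the limit is $0$ or $1$. Both this status and the limit depend only on $\mu_i$.

**Step 1.2: undecided propositions take all joint values.** Let $\mu\in\mathcal T'$ and let $K$ be a set of propositions undecided at $\mu$. Suppose that for each $i\in K$, the set $X|_K$ contains two strings differing only at $i$. We claim that each outcome $z\in\{0,1\}^K$ has probability bounded away from $0$ along the sequence.

We use the restriction argument of [1]. Let $\nu_i$ be supported on the two strings for $i$, with its $i$-th bit of mean $\mu_i$. With $\lambda=\kappa/m$, strict positivity gives a distribution $\nu_0$ such that
$$\mu|_K=\lambda\sum_{i\in K}\nu_i+(1-\lambda|K|)\nu_0 .$$
Draw each vote from this mixture. Reveal its component and all its bits, except bit $i$ when the component is $\nu_i$, $i\in K$.

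Each $f_i$ then sees exactly the random restriction of Appendix A at $s=\mu_i$. Given what was revealed, the values $f_i$ are independent, since they depend on disjoint sets of hidden bits. Apply It Ain't Over Till It's Over to $f_i$ or $1-f_i$, with $\epsilon<1/(2m)$ smaller than the limiting means. There is $\gamma>0$ such that, eventually, with probability at least $1/2$ every event $f_i=z_i$ has conditional probability at least $\gamma$. So $z$ has probability at least $\gamma^{|K|}/2$.

**Step 1.3: members of parity sets are decided at every $\mu\in\mathcal T$.** Suppose that $i$ lies in a parity set $K$ and is undecided at $\mu$. Then $a_i<\mu_i<b_i$. At the added test $\mu'$, the proposition $i$ is undecided and $j$ is decided.

The undecided members of $K$ thus form a nonempty proper subset, on which $X$ projects onto the whole cube. By Step 1.2 they take every joint value with probability bounded away from $0$. Half of these values violate the parity constraint, a contradiction.

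**Step 1.4: the rounding.** Fix $\mu\in\mathcal T$. Let $U$ be its undecided set, and let $X_\mu$ consist of the $x\in X$ that agree with the decided limits. The outcome lies in $X_\mu$ with probability tending to $1$. We claim that $X_\mu|_U=\{0,1\}^U$.

If not, take a minimal $K\subseteq U$ on which $X_\mu$ does not project onto the whole cube. By minimality, $X|_K$ meets every edge of the cube $\{0,1\}^K$. If it contained no edge in some direction, it would have exactly $2^{|K|-1}$ elements. It would then contain exactly one endpoint of every edge, and $K$ would be a parity set. Step 1.3 excludes this. So Step 1.2 applies to $K$, and an outcome outside $X_\mu$ has probability bounded away from $0$. This is a contradiction.

Set $g_i(\mu_i)$ equal to the limit when $i$ is decided at $\mu$, and to $0$ otherwise. These values are consistent on $\mathcal T$. They meet the boundary conditions because $e_r(\mu)\to0$. ∎

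### Step 2: From a rounding to a quota rule

**Lemma 7.** *If a rounding exists, then a nondecreasing rounding exists.*

*Proof.* For each $x\in X$, the set $C$ contains an *anchor* $v^x$, with $v^x_i\ge b_i$ if $x_i=1$ and $v^x_i\le a_i$ if $x_i=0$. We use the following fact, proved by eliminating one coordinate at a time.

$(*)$ A convex set that meets every closed orthant based at a point $c$ contains $c$.

Let $W_i$ be the set of $s$ for which there are $u\le s\le v$ with $g_i(u)=1$ and $g_i(v)=0$. The real line splits, in order, into a half-line where $g_i=0$, the interval $W_i\subseteq(a_i,b_i)$, and a half-line where $g_i=1$. If $W_i$ is nonempty, it has positive length. It then also contains a *switch point*, that is, a point in the closure of both level sets of $g_i$.

Put $g_{\omega_i}=g_i$ and $g_{\neg\omega_i}(s)=1-g_i(1-s)$. Call literals $\ell,\ell'$ *similar* if $g_\ell=g_{\ell'}\circ\Phi$ for an increasing affine bijection $\Phi$. This is an equivalence relation, and it is preserved by negation. No literal is similar to its own negation, because the decreasing map $s\mapsto1-\Phi(s)$ has a fixed point.

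From each pair of opposite similarity classes, select one. Let $g'_i$ agree with $g_i$ outside $W_i$, and let it accept the selected literal of $\omega_i$ throughout $W_i$. Then $g'_i$ is nondecreasing and meets the boundary conditions. It remains to show that $g'(y)\in X$ for each $y\in C$.

Fix $y$, and let $T=\{i:y_i\notin W_i\}$. Let $X_y$ consist of the $x\in X$ that agree with $g(y)$ on $T$. Let $C_y$ consist of the points of $C$ whose $i$-th coordinate lies in the same half-line as $y_i$, for every $i\in T$. The set $C_y$ is convex, it contains $y$ and the anchors of $X_y$, and $g(C_y)\subseteq X_y$.

**Claim.** *Let $K\subseteq[m]\setminus T$ be minimal with $X_y|_K\ne\{0,1\}^K$. Then $|K|=2$, and the two propositions have literals that are similar and are equivalent on $X_y$.*

Let $Z=C_y|_K$. By minimality and $(*)$, deleting any one coordinate $i$ maps $Z$ onto a set containing the open box $\prod_{j\in K\setminus\{i\}}(a_j,b_j)$.

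*Case 1: exactly one string $z$ is missing from $X_y|_K$.* Since $y_i\in W_i$, we can choose $c_i\in W_i$ with $g_i(c_i)=z_i$, such that $c_i\le y_i$ if $z_i=1$ and $c_i\ge y_i$ if $z_i=0$. Then $y|_K$ lies in the orthant at $c$ indexed by $z$. Anchors lie in all the other orthants. By $(*)$ we have $c\in Z$, although $c$ rounds to $z$. So this case is impossible.

*Case 2: at least two strings are missing, and $Z$ has nonempty interior.* Choose two missing strings and a coordinate $i$ where they differ. The interior of a convex set with nonempty interior projects onto the interior of its projection. So $Z$ has an interior point $c$ whose coordinates other than $i$ are all switch points. Perturbing these coordinates produces every string with $i$-th bit $g_i(c_i)$. One of the two missing strings is among them, so this case is impossible too.

*Case 3: at least two strings are missing, and $Z$ lies in a hyperplane.* Here $|K|\ge2$. No coefficient of the hyperplane is zero, since the projections above have interior. After negating propositions and making increasing affine changes of coordinates, the hyperplane is $\sum_{j\in K}s_j=0$.

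It contains $y|_K$, so $\sum a_j<0<\sum b_j$. Hence it contains no anchor for the all-zero or the all-one string, and both strings are missing. Also, a point of the hyperplane lies in $Z$ whenever all but at most one of its coordinates lie in their intervals $(a_j,b_j)$.

Let $\alpha_j=\inf W_j$ and $\beta_j=\sup W_j$, and fix $i\in K$. For $j\ne i$, take $s_j\in W_j$ arbitrarily close to $\alpha_j$ with $g_j(s_j)=1$. Then $g_i(-\sum_{j\ne i}s_j)=0$, which gives $-\sum_{j\ne i}\alpha_j\le\beta_i$. Symmetrically, $-\sum_{j\ne i}\beta_j\ge\alpha_i$. Subtracting,
$$\sum_{j\in K\setminus\{i\}}(\beta_j-\alpha_j)\le\beta_i-\alpha_i .$$
All lengths are positive. Choosing $i$ with the shortest interval forces $|K|=2$, say $K=\{1,2\}$.

Now $\omega_1$ is equivalent to $\neg\omega_2$ on $X_y$. We have $g_1(s)\ne g_2(-s)$ whenever $s\in(a_1,b_1)$ or $-s\in(a_2,b_2)$. In the remaining cases, $s\ge b_1$ implies $-s<y_2<b_2$ and hence $-s\le a_2$. Likewise, $s\le a_1$ implies $-s\ge b_2$. So $g_1(s)=1-g_2(-s)$ for all $s$, and the two literals are similar. This proves the claim.

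By the claim, no proposition outside $T$ is constant on $X_y$. Group these propositions according to whether they are equal or complementary on $X_y$. A set of representatives contains no minimal $K$, so it takes all joint values on $X_y$.

Thus $X_y$ is described by its values on $T$ and by equivalences between pairs of literals. Each such pair is similar, so both literals are selected or neither is. Therefore $g'(y)\in X_y$. ∎

### Step 3: From a quota rule to a lottery

Let $g$ witness Condition Q. Put $h_i(s)=(q_i-s)_+$ if $d_i=1$, and $h_i(s)=(s-q_i)_+$ if $d_i=0$. Then $g_i(s)=d_i$ exactly when $h_i(s)=0$. Let $r_\sigma$ be the quota rule that outputs $d_i$ exactly when $h_i(\hat y_i)\le\sigma$, where $\hat y$ is the vector of observed frequencies.

By compactness, there is a function $w(\sigma)$, tending to $0$ with $\sigma$, that has the following property for small $\sigma$. If $y\in C$ and $h_i(y_i)\le\sigma$ for all $i\in I$, then some $y'\in C$ has $h_i(y'_i)=0$ for all $i\in I$ and $\|y-y'\|_\infty\le w(\sigma)$.

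If $C$ is a polytope, we may take $w(\sigma)=O(\sigma)$. This is Hoffman's bound [10]: the distance to the solution set of a fixed feasible system of linear inequalities is at most a constant times the largest violation.

Choose a sequence $\sigma_1>\sigma_2>\cdots$ tending to $0$ such that the intervals
$$J_t=\big(\sigma_t/2,\ \max\{2\sigma_t,\,w(\sigma_t/2)\}\big]$$
are disjoint. Take $\sigma_1$ small enough that $2\sigma_1\le\max\{h_i(a_i),h_i(b_i)\}$ for every $i$. For a polytope the sequence can be geometric. Let $L$ be the last index with $\sigma_L\ge n^{-1/3}$. The lottery uses $r_{\sigma_t}$, with $t$ uniform in $[L]$.

Fix $\vec\pi$, and let $y=\mathbb E\hat y\in C$. By Hoeffding's inequality, $\|\hat y-y\|_\infty\le\sigma_L/2$ except with probability $2m\exp(-n^{1/3}/2)$. On this event unanimity holds, by the choice of $\sigma_1$.

For all but at most $m$ values of $t$, no $h_i(y_i)$ lies in $J_t$. For such $t$, the rule outputs $d_i$ exactly on $I=\{i:h_i(y_i)\le\sigma_t/2\}$. The associated point $y'$ has $h_i(y'_i)=0$ exactly on $I$. So the outcome is $g(y')\in X$.

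The failure likelihood is thus at most $m/L+2m\exp(-n^{1/3}/2)$. Always $L\to\infty$, and $L=\Omega(\log n)$ for a polytope. ∎

## C Proof of Theorem 2

Let $b_\ell$ and $a_\ell$ be the probabilities of reporting $\ell$ when the ground truth satisfies and violates $\ell$, respectively. The *dissent* of $\ell$ at $\mu$ is
$$s_\ell=\frac{b_\ell-\mu(\ell)}{b_\ell-a_\ell}.$$
When $\mu$ is the average of the agents' distributions, this is the fraction of ground truths that violate $\ell$. Hence $s_\ell+s_{\neg\ell}=1$, and $\sum_{\ell\in Y}s_\ell\ge1$ for every MIS $Y$. The set $C$ is an affine image of the convex hull of $X$, so it is a polytope.

Let $\hat s_\ell$ be the same expression computed from the observed frequency. By Hoeffding's inequality, the event
$$\mathcal E:\quad|\hat s_\ell-s_\ell|\le\theta\ \text{ for all }\ell$$
fails with probability at most $2m\exp(-\Omega(n\theta^2))$.

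### Step 1: Upper bounds

Assume that the agenda is unblocked. Number the components in topological order, write $N(\ell)$ for the number of the component of $\ell$, and put $H(\ell)=N(\ell)-N(\neg\ell)$. Then $0<|H|<2m$ and $H(\neg\ell)=-H(\ell)$.

Each edge $\ell\to k$ comes with the edge $\neg k\to\neg\ell$. So $H(\ell)\le H(k)$, with equality exactly when $\ell\sim k$. Call $\ell$ *low* if $H(\ell)<0$. Distinct members of an MIS satisfy $H(\ell)+H(\ell')\le0$, so at most one of them is not low.

**Infinite depth.** Accept a low literal exactly when its dissent is at most $0$, and otherwise accept its negation. If every member of an MIS were accepted at a point of $C$, its low members would have dissent $0$ and any other member would have dissent less than $1$. This is impossible. So Condition Q holds, and Theorem 1 gives $O(1/\log n)$.

**Finite depth.** Let $\mathrm{dep}(\ell)\le D$ be the largest number of guard edges on a walk starting at $\ell$.

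If $k$ lies on a cycle, then $\mathrm{dep}(k)\le D-1$. Indeed, the edges of the cycle cannot all come from two-element MISs, since this would make two propositions equal or complementary. Some edge therefore comes from an MIS with a third literal. That literal sends a guard edge into the component of $k$. In particular, there are no cycles when $D=0$.

Take $\delta\in(0,1]$ and $\theta=(8m)^{-2m-1}\delta^D$. Draw $u$ uniformly from $[1,2]$. Accept a low literal $\ell$ exactly when
$$\hat s_\ell\le t_\ell\triangleq u\,(8m)^{H(\ell)}\,\delta^{\mathrm{dep}(\ell)},$$
and otherwise accept its negation. We have $8m\theta\le t_\ell\le1/(4m)$. So on $\mathcal E$ unanimity holds, and no MIS consisting of low literals is accepted.

Suppose that $\mathcal E$ holds and that an MIS $\{\neg k\}\cup Z$ is accepted, where $k$ and the members of $Z$ are low. Then
$$t_k-\theta<s_k\le\sum_{\ell\in Z}s_\ell,\qquad s_\ell\le t_\ell+\theta\quad(\ell\in Z).$$
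Each $\ell\in Z$ has an edge to $k$. If none satisfies $\ell\sim k$, then every $t_\ell\le t_k/(8m)$. This gives $t_k<t_k/8+m\theta\le t_k/4$, which is absurd.

So some $k'\in Z$ satisfies $k'\sim k$, and $t_{k'}=t_k$. Since $k$ lies on a cycle, $\theta\le\delta t_k$. Every other $\ell\in Z$ has a guard edge to $k$, so $t_\ell\le\delta t_k$. It follows that
$$(1-2m\delta)\,t_k\le s_{k'}\le(1+\delta)\,t_k .$$
The dissent $s_{k'}$ is fixed before $u$ is drawn, so this has probability $O(\delta)$.

If $D=0$, the last situation cannot arise. Taking $\delta=1$ gives failure $\exp(-\Omega(n))$. If $D\ge1$, take $\delta$ to be a large constant times $(\log n/n)^{1/(2D)}$. Then $\mathcal E$ fails with probability $O(1/n)$, and the failure likelihood is $O(\delta)$.

### Step 2: Constraints on a deterministic rule

Fix $r$. Let $\varphi_\ell(s)$ be the probability that $r$ rejects $\ell$ under i.i.d. votes with dissent $s$ on $\ell$.

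For an MIS $Y$ and $\ell\in Y$, fix a distribution whose ground truth violates $\ell$ and satisfies the rest of $Y$. Mixing these distributions gives a test with any prescribed nonnegative dissents on $Y$ that sum to $1$. We use two kinds of tests, each with dissent $0$ on the members of $Y$ not mentioned.

- The *edge test* for $\ell\to k$ at $s$ has dissent $s$ on $\ell$ and $1-s$ on $\neg k$.
- The *guard test* for $Y\supseteq\{\ell,k',\neg k\}$ at $(s,s')$ has dissent $s$ on $k'$, $s'$ on $\ell$, and $1-s-s'$ on $\neg k$.

**Lemma 8.** *There is a constant $B\ge1$ with the following properties. Suppose that $e_r\le\epsilon$ on all edge tests at $s$.*

*(a) If $k$ is reachable from $\ell$, then $\varphi_k(s)\le\varphi_\ell(s)+2m\epsilon$.*

*(b) If $k$ lies on a cycle, then $\min\{\varphi_k(s),1-\varphi_k(s)\}\le B\epsilon$.*

*(c) If also $e_r\le\epsilon$ on a guard test at $(s,s')$, then $\varphi_k(s+s')\le\varphi_{k'}(s)+\varphi_\ell(s')+\epsilon$.*

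*Proof.* Suppose that the rule accepts all the mentioned members of $Y$. Then it is either inconsistent or rejects a literal of dissent $0$. This has probability at most $\epsilon$, which proves (c). Applying the same observation along a shortest path proves (a).

For (b), let $k\to k_1$ be an edge of the cycle, and use its edge test. Let $f,f'$ indicate acceptance of $k,k_1$. Then $\Pr(f>f')\le\epsilon$. By (a), $\varphi_k(s)\le\varphi_{k_1}(s)+2m\epsilon$. Therefore $\Pr(f\ne f')\le(2m+2)\epsilon$.

In a single vote, at least three of the four joint values of $k,k_1$ have probability at least $\kappa$. Their correlation $\rho$ thus satisfies $|\rho|\le\rho_0$ for a constant $\rho_0<1$. The Fourier expansion gives
$$\mathrm{Cov}(f,f')=\sum_{S\ne\emptyset}\rho^{|S|}\hat f(S)\hat f'(S)\le\rho_0\sqrt{\mathrm{Var}f\,\mathrm{Var}f'} .$$
Hence $(1-\rho_0^2)\mathrm{Var}f\le\mathrm{Var}(f-f')\le(2m+2)\epsilon$, which proves (b). ∎

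### Step 3: Lower bounds

Fix $\epsilon>0$ with $(B+2m+1)\epsilon<1/4$. Let $R$ be any randomized independent rule, and put $\delta=\mathrm{Fail}(R)$.

**Blocked agendas.** Let $k\sim\neg k$, and suppose that $e_r\le\epsilon$ on all edge tests at $1/2$. We have $\varphi_k(1/2)+\varphi_{\neg k}(1/2)=1$. By Lemma 8(a), both terms are at least $1/2-m\epsilon$, contrary to (b). So every $r$ has error above $\epsilon$ on one of a constant number of tests. By (1), $\delta=\Omega(1)$.

**Depth zero.** On any fixed profile, $R$ rejects one of $\omega_1,\neg\omega_1$ with probability at least $1/2$. That profile always has probability at least $\kappa^n$. So $\delta\ge\kappa^n/2$.

**Positive depth.** Take a walk with $L$ guard edges $\ell_j\to k_j$, in this order, with third literals $k'_j\sim k_j$. For an integer $G\ge2$, put $\sigma_j=G^{j-L}$. For $1\le j\le L$, use

- all edge tests at $i\sigma_{j-1}$, for $0\le i\le G$;
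- the guard tests of the $j$-th guard edge at $(i\sigma_{j-1},\sigma_{j-1})$, for $0\le i<G$.

There are $O(LG)$ tests. We show that no $r$ has both $\varphi_{\ell_1}(\sigma_0)\le1/4$ and error at most $\epsilon$ on all of them.

Suppose that $r$ does, and assume inductively that $\varphi_{\ell_j}(\sigma_{j-1})\le1/4$. The edge test at $0$ gives $\varphi_{k_j}(0)\le\epsilon$. If $\varphi_{k_j}(i\sigma_{j-1})\le B\epsilon$ and $i<G$, then (a) and (c) give
$$\varphi_{k_j}((i+1)\sigma_{j-1})\le(B+2m+1)\epsilon+1/4<1/2 .$$
Part (b) improves this bound to $B\epsilon$. After $G$ steps, $\varphi_{k_j}(\sigma_j)\le B\epsilon$. For $j<L$, part (a) gives $\varphi_{\ell_{j+1}}(\sigma_j)\le1/4$, so the induction continues.

It ends with $\varphi_{k_L}(1)\le B\epsilon$. But the edge test at $1$ gives $\varphi_{k_L}(1)\ge1-\epsilon$, a contradiction.

Markov's inequality and (1) now yield
$$1\le4\,\mathbb E_R\,\varphi_{\ell_1}(G^{-L})+O(LG\delta).\tag{2}$$
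For a single reported bit, the $\chi^2$-divergence of dissent $s$ from dissent $0$ is at most $c_1s^2$, for a constant $c_1>0$. Since $\mathbb E_R\,\varphi_\ell(0)\le\delta$, the Cauchy–Schwarz inequality gives
$$\mathbb E_R\,\varphi_\ell(s)\le\sqrt\delta\,\exp(c_1ns^2/2).\tag{3}$$

If $D=\infty$, take $G=2$ and $L=\lceil\log_2\sqrt n\rceil$. Then $1\le O(\sqrt\delta)+O(\delta\log n)$, so $\delta=\Omega(1/\log n)$.

If $1\le D<\infty$, we may assume that $\delta\le n^{-1/(4D)}$, since otherwise the bound already holds. Take $L=D$ and $G=\lceil(8Dc_1n/\ln n)^{1/(2D)}\rceil$. By (3), the first term in (2) is at most $4n^{-1/(16D)}$. So $\delta=\Omega(1/G)=\Omega((\log n/n)^{1/(2D)})$. ∎

## D Proof of Theorem 3

Write $s_1,\dots,s_p$ for the dissents of the premises, $s_{p+1}$ for that of the conclusion, and $M=\max_{i\le p}s_i$. Then $M\le s_{p+1}\le pM$.

### Step 1: Upper bound

Draw $t\in[n^{-1/2}\ln n,\ 1/(2p)]$ with $\ln t$ uniform. Accept premise $i$ exactly when $\hat s_i\le t$. Accept the conclusion exactly when $\hat s_{p+1}\le\sqrt p\,t$.

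Let $\theta$ be a large constant times $\sqrt{\ln n/n}$. Then $\mathcal E$ fails with probability $O(1/n)$, and $\theta=o(t)$ uniformly. On $\mathcal E$ unanimity holds, and a paradox requires $t$ to lie between $M$ and $s_{p+1}/\sqrt p$, up to an error $\theta$.

These two numbers are within a factor $\sqrt p$ of each other. So $\ln t$ must lie in a fixed interval of length $\frac12\ln p+o(1)$. Its whole range has length $(\frac12-o(1))\ln n$, which proves the upper bound.

### Step 2: Changing the correlation between premises

The next lemma uses the smoothing and replacement method of [15].

**Lemma 9.** *Let $\mu,\mu'$ be distributions on $\{0,1\}^p$ with equal one-dimensional marginals and all atoms at least $\kappa$. For any Boolean functions $f_1,\dots,f_p$ of the respective columns,*
$$\Big|\mathbb E_{\mu^n}\prod_if_i-\mathbb E_{\mu'^n}\prod_if_i\Big|=O_{p,\kappa}\big(\|\mu-\mu'\|_1\big).$$

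*Proof.* Let $S_\gamma$ resample each of the $p$ bits from its marginal, independently with probability $\gamma=\kappa/(8p)$. As an operator on $\ell_1$, it satisfies $\|S_\gamma-\mathrm{Id}\|\le\kappa/4$, so $\|S_\gamma^{-1}-\mathrm{Id}\|\le\kappa/2$. Thus $\nu=S_\gamma^{-1}\mu$ and $\nu'=S_\gamma^{-1}\mu'$ are probability distributions with the same marginals as $\mu$, and $\|\nu-\nu'\|_1\le2\|\mu-\mu'\|_1$.

We have $\mathbb E_{\mu^n}\prod f_i=\mathbb E_{\nu^n}\prod h_i$, and likewise for $\mu'$. Here $h_i$ takes values in $[0,1]$ and $\hat h_i(S)=(1-\gamma)^{|S|}\hat f_i(S)$.

Replace $\nu$ by $\nu'$ for one agent at a time. For agent $j$, with bits $z_1,\dots,z_p$, write
$$h_i=\mathbb E_jh_i+(z_i-\mu_i)\,\partial_jh_i,$$
where $\mathbb E_j$ averages over her bit and $\partial_j$ is the discrete derivative. Expand the product. Terms with at most one derivative do not change, because the marginals agree.

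Every other term contains two derivatives $\partial_jh_i$ and $\partial_jh_{i'}$, and its other factors are bounded by $1$. It changes by at most
$$\|\nu-\nu'\|_1\big(\mathbb E(\partial_jh_i)^2+\mathbb E(\partial_jh_{i'})^2\big).$$
Each column has the same law throughout the replacement. Finally,
$$\sum_j\mathbb E(\partial_jh_i)^2=\frac1{\mu_i(1-\mu_i)}\sum_S|S|(1-\gamma)^{2|S|}\hat f_i(S)^2=O_{p,\kappa}(1).$$
Summing over the agents proves the lemma. ∎

### Step 3: Lower bound

Let $\delta=\mathrm{Fail}(R)$. We may assume that $\delta=O(1/\log n)$. Fix distributions $\pi^\top$, $\pi^\bot$ and $\pi^i$ whose ground truths reject no premise, all premises, and only premise $i$, respectively. For $s\le1/p$, put
$$\mu_s=(1-s)\pi^\top+s\pi^\bot,\qquad\mu'_s=(1-ps)\pi^\top+s\sum_{i=1}^p\pi^i .$$
Every premise has dissent $s$ under both tests. The conclusion has dissent $s$ under the first and $ps$ under the second.

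The probabilities that $R$ accepts all premises under the two tests differ by $O(s)$, by Lemma 9. They also differ by $O(\delta)$. To see this, note that each premise lies on a cycle with the conclusion. Apply Lemma 8(b), with $\epsilon$ the sum of the errors on the edge tests at $s$, and average using (1). Except with probability $O(\delta)$, each premise takes its more likely value for the drawn rule, and this value is the same under both tests.

Let $\psi(s)$ be the probability that $R$ accepts the conclusion at dissent $s$. Each test produces a paradox with probability at most $\delta$. Therefore
$$|\psi(s)-\psi(ps)|\le2\delta+O(\min\{s,\delta\}).$$
Sum over $s=p^{-1},\dots,p^{-L}$, with $L=\lceil\log_p\sqrt n\rceil$. Unanimity gives $\psi(1)\le\delta$, and (3) gives $\psi(p^{-L})\ge1-O(\sqrt\delta)$. Hence
$$1-o(1)\le2L\delta+O\big(\delta\log(1/\delta)\big).$$
It follows that $\delta\ge(1-o(1))\ln p/\ln n$. ∎

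## E Proofs of the Corollaries

**Proof of Corollary 4.** Conjunctions and disjunctions of literals reduce to Theorem 3 by negating propositions. By Theorem 2, it suffices to show that an unblocked agenda has one of these forms. Write $\omega$ for the conclusion.

Suppose that some assignment to the other premises makes $\omega$ equivalent to a literal $\ell$ of premise $i$. Together with $\ell$ and $\neg\omega$, this assignment is inconsistent, and every MIS inside it contains both literals. So $\ell\to\omega$ is an edge. Symmetrically, so is $\omega\to\ell$.

Each premise has such a literal. It has only one, since the agenda is unblocked. After negating premises, $F$ is therefore monotone, and $\omega_i\sim\omega$ for all $i$.

A minterm containing two premises gives an edge $\omega_i\to\neg\omega_j$, and hence a path from $\omega$ to $\neg\omega$. A maxterm containing two premises gives a path back. These cannot both exist. So all minterms are singletons or all maxterms are, and $F$ is a disjunction or a conjunction. ∎

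**Proof of Corollary 5.** By neutrality, all the $b_i$ are equal and $a_i=1-b_i<1/2$. Suppose that the identity holds. Use majority, with ties broken by a fixed linear order. A three-cycle at a point of $C$ would require three ties, and the tie-breaking order has no cycle. So Condition Q holds.

Conversely, suppose that Condition Q holds and that some $\pi$ violates the identity. Name the triple so that the ground truth of $\pi$ has $A\succ B\succ E$. Use as coordinates the probabilities of $A\succ B$, $B\succ E$ and $E\succ A$, each minus $1/2$. The three rounded values must never be all equal.

The distribution $\pi$ gives a point $(\alpha,\beta,-\gamma)$ with $\alpha,\beta,\gamma>0$ and $\alpha+\beta\ne\gamma$. Its relabelings give all cyclic shifts of $(\alpha,\beta,-\gamma)$ and of $(-\beta,-\alpha,\gamma)$. Their convex hull $Z$ contains $\pm\frac{\alpha+\beta-\gamma}{3}(1,1,1)$. So $Z$ contains the origin and has nonempty interior. The threshold vector $t$ lies in $[-\eta,\eta]^3$, where $\eta=\min\{\alpha,\beta,\gamma\}$.

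If $\alpha=\beta=\gamma$, then $Z$ contains $(0,0,\pm\eta)$. The third coordinate is rounded differently at these two points. So the first two coordinates must be rounded differently from each other at $0$. The same holds for every pair of coordinates, which is impossible.

Now assume that $\alpha,\beta,\gamma$ are not all equal. The projection of $Z$ to two cyclically consecutive coordinates is the convex hull of
$$(\alpha,\beta),\ (\beta,-\gamma),\ (-\gamma,\alpha),\ (-\beta,-\alpha),\ (-\alpha,\gamma),\ (\gamma,-\beta).$$
The corresponding pair of thresholds cannot be interior to this hull. Otherwise we could perturb an interior point of $Z$ above it, as in Case 2 of Lemma 7, and obtain three equal values.

So some $\lambda\ne0$ satisfies $\lambda\cdot v\le\lambda\cdot(t_i,t_{i+1})\le\eta\|\lambda\|_1$ for all six points $v$. Neither entry of $\lambda$ is zero, because $\max\{\alpha,\beta,\gamma\}>\eta$. Every listed point in the quadrant of $\lambda$ must then equal $(t_i,t_{i+1})=\eta\,\mathrm{sign}(\lambda)$.

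Thus $t\in\{-\eta,\eta\}^3$. Its entries are not all equal, since otherwise the origin would round to three equal values. So both sign patterns $(+,-)$ and $(-,+)$ occur among consecutive pairs. The first forces $\beta=\gamma=\eta$, and the second forces $\alpha=\gamma=\eta$. This is a contradiction, and Theorem 1 completes the proof. ∎
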